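# On the Width of Monotonic GNNs Equivalent to Datalog Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic graph neural networks (GNNs) with max aggregation express exactly the tree-like Datalog programs without inequalities, provided that their *width* (the dimension of their feature vectors) can depend on the program. We study how much width this requires when the number of layers and the numeric precision are unrestricted. First, over $\delta$ unary predicates, width $d+2\delta+1$ suffices for all such programs of depth $d$, and width $2\delta+4$ suffices if negative weights are allowed. Second, we construct a single rule of depth $d$, over one binary and two unary predicates, for which every equivalent monotonic max-sum GNN has width at least $d-5$. Third, for every fixed first-order encoding of datasets into graphs, with a decoder that uses the GNN's output positively, some rules of depth at most $d$ still require width $\Omega(d)$. This covers encodings that use negation and turn tuples of constants into vertices.

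## 1 Introduction

A learned transformation of datasets is easier to explain and verify if it coincides with a logical query. This has motivated many comparisons between *graph neural networks* (GNNs) and logic, beginning with Barceló et al. (2020) and surveyed by Kuusisto and Lutz (2026).

The comparison with Datalog is particularly close for *monotonic* GNNs, whose matrices are nonnegative. Tena Cucala et al. (2023) showed that each monotonic max-sum GNN acts as one round of a Datalog program. They also proved a converse: each tree-like program without inequalities is equivalent to a monotonic max GNN. For rules of depth $d$, their GNN has $d+2$ layers, and their bound on its *width* (the largest dimension of a feature vector) is at least doubly exponential in $d$. Wałęga and Cuenca Grau (2026) later characterised GNNs with arbitrary monotonic layers in terms of existential-positive graded modal logic.

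Since the width of a GNN is chosen before training, it is natural to ask how far this bound can be lowered. Could a fixed width suffice? Without monotonicity, one real feature is enough to match the Weisfeiler–Leman test (Amir et al. 2023; Bravo, Kozachinskiy, and Rojas 2024). Known lower bounds do not settle the question: those of Loukas (2020) limit the bits per message and trade width against depth, and those of Mikulincer and Reichman (2022) count all neurons of a monotonic feedforward network. Moreover, Tena Cucala et al. (2023) showed that the *encoding* of a dataset into a graph can itself add expressivity, so a suitable encoding might make up for a narrow GNN.

In this paper, we determine the required width up to an additive constant for each fixed signature with at least one binary and two unary predicates. We also show that first-order encodings cannot make it sublinear. To our knowledge, these are the first bounds showing that monotonic GNNs need growing width for Datalog over a fixed signature, regardless of the number of layers and the precision.

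In Section 3 we show that width $d+2\delta+1$ suffices, where $\delta$ is the number of unary predicates. With negative weights, width $2\delta+4$ suffices for all $d$.

In Section 4 we construct one rule of depth $d$ that requires width $d-5$. Our key observation is that a monotonic feature, however precise, can store progress on only one subformula of this rule. A GNN that evaluates the rule must therefore play a pebble game in the style of Paterson and Hewitt (1970).

In Section 5 we present our main result: width $\Omega(d)$ is necessary under every fixed first-order encoding with a positive decoder. This includes all schemes described by Tena Cucala et al. (2023). We also show that, under each such scheme, the product of the width and the number of layers is doubly exponential in the worst case.

Appendices A–C contain the proofs.

## 2 Preliminaries

**Datasets and Datalog.** A *dataset* is a finite set of facts. Unless stated otherwise, it uses unary predicates $U_1,\dots,U_\delta$ and a binary predicate $E^c$ for each colour $c$ in a finite set $\mathrm{Col}$.

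We write rule bodies in modal notation. A *formula* is a finite set of *items*, read as their conjunction, and $\top$ is the empty formula. An item is a unary predicate $U_i$ or an expression $\Diamond_c\psi$ with $\psi$ a formula. A constant $a$ satisfies $U_i$ in $D$ if $U_i(a)\in D$. It satisfies $\Diamond_c\psi$ if $E^c(a,b)\in D$ for some $b$ satisfying $\psi$. The *depth* of a formula is the nesting depth of its diamonds.

A *rule* has the form $\varphi\to U_i(x)$ and derives $U_i(a)$ for each constant $a$ of $D$ satisfying $\varphi$. A *program* is a finite set of rules, applied once, and its depth is the largest depth of a rule body. These are precisely the tree-like programs without inequalities of Tena Cucala et al. (2023).

**Graph Neural Networks.** The input to a GNN is a finite directed graph with coloured edges and a vector $\mathbf h_0(v)\in\{0,1\}^\delta$ at each vertex. A GNN with $L$ layers computes vectors $\mathbf h_\ell(v)\in\mathbb R^{\delta_\ell}$, where $\delta_0=\delta_L=\delta$, by

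$$\mathbf h_\ell(v)=\sigma\Big(\mathbf A_\ell\mathbf h_{\ell-1}(v)+\sum_{c}\mathbf B^c_\ell\,\mathrm{agg}_\ell\{\!\{\mathbf h_{\ell-1}(u)\mid u\text{ is a $c$-successor of }v\}\!\}+\mathbf b_\ell\Big).$$

In each coordinate, $\mathrm{agg}_\ell$ adds the $k_\ell$ largest values, or all values if there are fewer. Thus, $k_\ell=1$ gives max, $k_\ell=\infty$ gives sum, and the empty multiset gives $0$. The $i$-th *output bit* of $v$ is $1$ if the $i$-th coordinate of $\mathbf h_L(v)$ reaches a fixed threshold. We call coordinates *channels*, and the *width* is $\max_\ell\delta_\ell$.

A GNN is *monotonic* if all its matrices are nonnegative and $\sigma$ is nondecreasing with nonnegative values. This includes all monotonic max-sum GNNs, for which $\sigma$ must also be unbounded. We compare vectors coordinatewise. Since all features are nonnegative, the definition immediately gives the following.

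**Lemma 1.** *Apply a monotonic GNN to two graphs with vertices $v$ and $v'$, respectively. Assume that $\mathbf h_{\ell-1}(v)\le\mathbf h_{\ell-1}(v')$ and that, for each colour $c$, there is an injection $\iota$ from the $c$-successors of $v$ to those of $v'$ with $\mathbf h_{\ell-1}(u)\le\mathbf h_{\ell-1}(\iota(u))$ for all $u$. Then $\mathbf h_\ell(v)\le\mathbf h_\ell(v')$.*

The *canonical encoding* of a dataset has its constants as vertices, its binary facts as edges, and its unary facts as input bits. Output bits are read as unary facts. A GNN is *equivalent* to a program if, under this encoding, both derive the same unary facts on every dataset.

## 3 Evaluating Programs in Small Width

**Theorem 2.** *Each program of depth at most $d$ is equivalent to*

1. *a monotonic GNN of width at most $d+2\delta+1$, and*
2. *a GNN of width at most $2\delta+4$ whose matrices may have negative entries.*

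*Both GNNs use ReLU, max aggregation, integer parameters, and a number of layers linear in the size of the program.*

Both constructions use standard ideas. The first evaluates the rules one at a time, depth first, so each vertex keeps a stack of at most $d+1$ bits. The second packs this stack into one number, as Siegelmann and Sontag (1995) did for recurrent networks. Unpacking it uses subtraction, and we next show that no monotonic substitute exists.

## 4 A Lower Bound for the Canonical Encoding

**Theorem 3.** *Let $\delta\ge2$ and $\mathrm{Col}\neq\emptyset$. For each $d\ge6$, there is a rule of depth $d$ such that every equivalent monotonic GNN has width at least $d-5$.*

For example, with two unary predicates, the least width that suffices for all programs of depth $d$ lies between $d-5$ and $d+5$. With negative weights, it is at most $8$.

Our proof compares the GNN's features on two datasets. One satisfies the rule body. The other is a variant of the dual of a tree (Nešetřil and Tardif 2000), with duplicated elements to accommodate summation.

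**Definition 4.** Let $\Sigma$ be a finite set of formulas closed under subformulas, and let $V$ be a finite nonempty set. The constants of $\mathrm{Dual}(\Sigma,V)$ are the pairs $(x,u)$ where $u\in V$ and $x$ is an item of a formula in $\Sigma$ or the symbol $*$. The dataset contains

- $U_i((x,u))$ unless $x=U_i$, and
- $E^c((x,u),(y,v))$ unless $x=\Diamond_c\psi$ and $y\notin\psi$.

We use two properties of this dataset. First, every permutation of $V$ induces an automorphism. Second, *the constant $(x,u)$ does not satisfy the item $x$*. This is clear for $x=U_i$. For $x=\Diamond_c\psi$, each $c$-successor $(y,v)$ has $y\in\psi$, so by induction it does not satisfy $\psi$.

To see the idea behind Theorem 3, say that a layer *knows* an item $x$ if one of its channels is larger somewhere in the first dataset than at $(x,u)$. The constant that maximises this channel must then satisfy $x$. Thus, in a GNN of width $w$, all items known by a layer are accounted for by $w$ constants. Choosing one maximiser per coordinate is also the basis of dimension bounds for monotone set embeddings (see Sverdlov 2026).

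A deep GNN can forget items and recompute them, so we must also follow this knowledge through the layers. We show that a layer can learn $\Diamond\psi$ only if the preceding layer knows all items of $\psi$, apart from the base cases. We then design a rule for which every order of learning is expensive.

## 5 Lower Bounds for Noncanonical Encodings

### 5.1 First-Order Schemes

Tena Cucala et al. (2023) describe encoders and decoders by rules with function symbols. We allow arbitrary first-order conditions in such rules. Below, first-order formulas range over a fixed input signature, can use equality but no constants, and are evaluated over the constants of the input dataset.

**Definition 5.** A *first-order scheme* consists of a finite set of function symbols and the following.

- The *encoder* has first-order formulas $\mathit{vert}_g(\bar x)$, $\mathit{bit}_{g,i}(\bar x)$, and $\mathit{edge}_{g,g',c}(\bar x,\bar y)$ for all function symbols $g,g'$, all $i\le\delta$, and all $c\in\mathrm{Col}$. The vertices of the encoded graph are the terms $g(\bar a)$ for which $\mathit{vert}_g(\bar a)$ holds. The remaining formulas define their input bits and the edges between them.
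- The *decoder* is a finite set of expressions
$$\chi(\bar x)\wedge U_{i_1}(g_1(\bar x_1))\wedge\dots\wedge U_{i_k}(g_k(\bar x_k))\to A(x),$$
where $\chi$ is first-order, $A$ is a unary predicate of the input signature, and all variables are among $\bar x$. An instance derives its head if $\chi$ holds in the input and each term $g_j(\bar a_j)$ is a vertex whose $i_j$-th output bit is $1$.

A GNN *realises* a program under the scheme if, on every input dataset, the decoder and the program derive the same unary facts.

The canonical scheme is first-order. So are all encodings in Section 3.2 of Tena Cucala et al. (2023), including their tuple-based version of $k$-GNNs. Decoding rules with binary heads play no role in our bounds.

In the rest of this section, we fix a first-order scheme whose input signature contains a binary predicate $R$ and a unary predicate $A$. We let $q\ge1$ bound both the quantifier rank and the total length of the displayed variable tuples in each of its formulas.

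### 5.2 Hiding Edges from the Encoder

An encoder with negation can report that an edge is absent, which threatens any argument based on monotonicity. We therefore connect all pairs of elements by long paths, and we record edges only in the lengths of these paths.

**Definition 6.** Let $F\geq 1$ and $n=F+2^{q+1}+1$. A *template* is a dataset $T$ over $E^1,\dots,E^F$ with at least $4q$ constants. The dataset $W(T)$ contains $A(a)$ for each constant $a$ of $T$, and we call these constants *hubs*.

For all hubs $a,b$ (possibly equal) and each $c\in\{0,\dots,F\}$ such that $c=0$ or $E^c(a,b)\in T$, it also contains $2q$ *wires* from $a$ to $b$. The $i$-th wire is a directed $R$-path with $n+c$ edges and fresh inner constants $(a,b,c,i,j)$ for $1\le j<n+c$.

The *support* of a hub $a$ is $\{a\}$, and that of $(a,b,c,i,j)$ is $\{a,b\}$. The support of a tuple or a term is the union of the supports of its constants.

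Rules can still read the template. For a formula $\varphi$ over $E^1,\dots,E^F$, obtain $\varphi^W$ by replacing each item $\Diamond_c\psi$ with $\Diamond_R^{\,n+c}(A\wedge\psi^W)$, where the exponent denotes repetition. Two consecutive wires have at least $2n>n+F$ edges. Hence, a hub satisfies $\varphi^W$ in $W(T)$ if and only if it satisfies $\varphi$ in $T$.

The scheme, in contrast, cannot detect added edges. A *partial homomorphism* from $T$ to $T'$ maps some constants of $T$ to constants of $T'$ and preserves all facts among them. It extends to inner constants, tuples, and terms supported in its domain by renaming hubs.

**Lemma 7.** *Let $\theta$ be an injective partial homomorphism between templates $T$ and $T'$, and let $\bar a$ be a tuple of at most $q$ constants of $W(T)$ supported in the domain of $\theta$. Then $\bar a$ in $W(T)$ and $\theta(\bar a)$ in $W(T')$ satisfy the same first-order formulas of quantifier rank at most $q$.*

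### 5.3 Bounding the Width

**Theorem 8.** *For each first-order scheme whose input signature has a unary and a binary predicate, there is $\epsilon>0$ with the following property. For all sufficiently large $d$, there is a rule of depth at most $d$ such that every monotonic GNN realising it under the scheme has width at least $\epsilon d$.*

The new difficulty is that a vertex represents several constants. It can hold conditional information, such as "if my second constant satisfies $\psi$, then my first satisfies $\varphi$". One maximiser no longer accounts for everything that a channel knows.

We instead choose a bounded *representative family* (Monien 1985) for each channel. Any vertex can be exchanged for a representative that is at least as large in this channel and avoids a few prescribed items. The exchange can move constants to unrelated places in the rule body. We make this harmless by using a body that branches more widely than the scheme can inspect at once, and whose distinct subformulas differ along every branch.

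The proofs of Theorems 3 and 8 use only Lemma 1, invariance under isomorphisms, and monotonicity of the output bits. They thus also apply to layers with arbitrary nondecreasing aggregation and combination functions. Moreover, each proof uses just two datasets, both independent of the GNN, so a GNN that is too narrow cannot even fit these two examples.

### 5.4 Bounding the Size

Theorem 2 saves width by adding layers. Lemma 7 and known circuit lower bounds show that both cannot be small.

**Theorem 9.** *For each scheme as in Theorem 8, there is $\epsilon>0$ with the following property. For all sufficiently large $d$, there is a program of depth at most $d$ such that every monotonic GNN of width $w$ with $L$ layers realising it under the scheme satisfies $L\cdot w\ge2^{2^{\epsilon d}}$.*

In particular, a translation that uses $d+2$ layers needs doubly exponential width in the worst case.

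## 6 Conclusion

Over a fixed signature with a binary and two unary predicates, the optimal width of monotonic GNNs for inequality-free tree-like programs of depth $d$ is $d\pm O(1)$. A fixed first-order scheme can reduce it by at most a constant factor, whereas negative weights make it independent of $d$.

Several questions remain. First, we have not determined the additive constant, or the best dependence of $\epsilon$ on the scheme. Second, our bounds do not cover encoders with recursion, unbounded counting, or a built-in order. Third, they do not cover decoders that negate the GNN's output.

## A Proofs for Section 3

**Proof of Theorem 2.** We describe layers as assignments performed at all vertices. Channels that are not mentioned are copied, which ReLU permits because all values are nonnegative. We write $\max_c(r)$ for the aggregate of channel $r$ over the $c$-successors.

For the first claim, we use channels $u_1,\dots,u_\delta$ holding the input, and channels $o_1,\dots,o_\delta,r_0,\dots,r_d$ initialised to $0$. The sequence of layers $\mathrm{Eval}(\varphi,i)$ sets $r_i:=1$ and then processes the items of $\varphi$ in turn.

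- For $U_j$, it sets $r_i:=\mathrm{ReLU}(r_i+u_j-1)$.
- For $\Diamond_c\psi$, it runs $\mathrm{Eval}(\psi,i+1)$ and sets $r_i:=\mathrm{ReLU}(r_i+\max_c(r_{i+1})-1)$.

By induction on $\varphi$, this leaves $r_0,\dots,r_{i-1}$ unchanged and stores the truth value of $\varphi$ in $r_i$. For each rule $\varphi\to U_j(x)$, we run $\mathrm{Eval}(\varphi,0)$ and set $o_j:=o_j+r_0$. The last layer returns $o_1,\dots,o_\delta$, and the threshold is $1$.

For the second claim, we replace $r_0,\dots,r_d$ with four channels $r,s,b,b'$. At recursion level $i$, we maintain $r=r_i$ and $s=\sum_{j<i}2^jr_j$. Before a recursive call from level $i$, we set $s:=s+2^ir$. After the call, we set
$$b:=\mathrm{ReLU}(s-2^i+1),\qquad b':=\mathrm{ReLU}(s-2^i).$$
Since $s$ is an integer, $b-b'$ is $1$ if $s\ge2^i$ and $0$ otherwise, so it equals the saved bit $r_i$. The next layer sets $r:=\mathrm{ReLU}(b-b'+\max_c(r)-1)$ and $s:=s-2^i(b-b')$, which restores the invariant. ∎

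## B Proofs for Section 4

**Proof of Theorem 3.** We use one colour and omit it from the notation. Let $e=d-5$.

**The rule.** For $0\le p\le e$, we define $4^{p+3}$ formulas of *level* $p$, each of depth $p+5$. Level $0$ consists of the $64$ formulas
$$U_{i_0}\wedge\Diamond(U_{i_1}\wedge\Diamond(\cdots\wedge\Diamond U_{i_5})),\qquad i_0,\dots,i_5\in\{1,2\}.$$
For $p\ge1$, let $\mathbb F$ be the field with $2^{p+3}$ elements, and choose $S\subseteq\mathbb F$ with $|S|=3p$. Since $3p\cdot2^{p+3}\le4^{p+2}$, we can choose distinct formulas $\psi_{x,y}$ of level $p-1$ for $(x,y)\in S\times\mathbb F$. Level $p$ consists of the formulas
$$\{\Diamond\psi_{x,ax+b}\mid x\in S\},\qquad a,b\in\mathbb F.$$
Each has $3p$ items. It shares at most one item with any other formula of level $p$, and none with formulas of other levels. We call the items of formulas of positive level *goals*. Our rule is $\varphi\to U_1(x)$ for an arbitrary $\varphi$ of level $e$.

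**The datasets.** Let $\Sigma$ contain all these formulas and their subformulas. Dataset $D^+$ has the members of $\Sigma$ as constants. It contains $U_i(\psi)$ if $U_i\in\psi$, and $E(\psi,\psi')$ if $\Diamond\psi'\in\psi$.

Each constant satisfies itself. A formula of level $0$ is satisfied by no other constant, because only constants of level $0$ start a path of six labelled constants. By induction on the level, the same holds for all levels, and a constant satisfies a goal only if it contains that goal.

Let $D^-=\mathrm{Dual}(\Sigma,\Sigma)$. Fix a monotonic GNN of width $w$ equivalent to the rule, and let $\mathbf h^+_\ell$ and $\mathbf h^-_\ell$ be its features on $D^+$ and $D^-$. By symmetry, $\mathbf h^-_\ell((x,u))$ does not depend on $u$, so we write it as $\mathbf h^-_\ell(x)$. We claim that
$$\mathbf h^+_\ell(u)\le\mathbf h^-_\ell(x)\quad\text{whenever $x=*$ or $u$ does not satisfy $x$.}\tag{1}$$
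For $\ell=0$, this follows from Definition 4. For the induction step, we apply Lemma 1. If $x=\Diamond\psi$, each successor $v$ of $u$ fails some item $y\in\psi$, and we send $v$ to $(y,v)$. Otherwise, we send $v$ to $(*,v)$.

**Known goals.** Let $K_\ell$ be the set of goals $\gamma$ such that $\mathbf h^+_\ell(u)\not\le\mathbf h^-_\ell(\gamma)$ for some $u$. For each channel of layer $\ell$, choose a constant of $D^+$ maximising it. Let $Z_\ell$ be the set of chosen constants of positive level, so $|Z_\ell|\le w$. The following properties hold.

- **(K1)** *Each $\gamma\in K_\ell$ is an item of a formula in $Z_\ell$.* Some chosen maximiser $u$ has $\mathbf h^+_\ell(u)\not\le\mathbf h^-_\ell(\gamma)$. By (1), it satisfies $\gamma$, and so it contains $\gamma$.
- **(K2)** *$K_0=\emptyset$ and $\varphi\subseteq K_L$.* The vector $\mathbf h^-_0(\gamma)$ consists of ones for each goal $\gamma$. For $\gamma\in\varphi$, the GNN derives $U_1$ at $\varphi$ in $D^+$, but not at $(\gamma,u)$ in $D^-$.
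- **(K3)** *If $\Diamond\psi\in K_\ell\setminus K_{\ell-1}$ and $\psi$ has positive level, then $\psi\subseteq K_{\ell-1}$.* Otherwise, choose $y\in\psi\setminus K_{\ell-1}$. For any $u$, sending each successor $v$ to $(y,v)$ gives $\mathbf h^+_\ell(u)\le\mathbf h^-_\ell(\Diamond\psi)$ by Lemma 1. This contradicts $\Diamond\psi\in K_\ell$.

**Pebbling.** We prove the following by induction on $p\ge1$.

> If a formula $\eta$ of level $p$ has fewer than $p$ items in $K_s$, and $\eta\subseteq K_t$ for some $t\ge s$, then some $Z_\ell$ with $s\le\ell\le t$ contains at least $p$ formulas of level at most $p$.

For $p=1$, apply (K1) to $K_t$. Now let $p\ge2$, and assume for a contradiction that each of $Z_s,\dots,Z_t$ contains at most $p-1$ such formulas.

At least $2p+1$ items of $\eta$ are outside $K_s$. The *entry time* of such an item is the least $\ell$ for which it belongs to all of $K_\ell,\dots,K_t$. Let $b>s$ be the smallest of these entry times. By (K1), each of $Z_b,\dots,Z_t$ contains a formula of level $p$. Hence,
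$$\text{each of }Z_b,\dots,Z_t\text{ contains at most $p-2$ formulas of level below $p$.}\tag{2}$$

The set $Z_{b-1}\cup Z_b$ contains fewer than $2p$ formulas of level $p-1$. We can therefore choose $\Diamond\psi\in\eta\setminus K_s$ with $\psi\notin Z_{b-1}\cup Z_b$. By (K1) and the bound on shared items, $\psi$ has at most $p-1$ items in $K_{b-1}$ and at most $p-2$ items in $K_b$.

Since $\psi$ has $3(p-1)$ items, we have $\psi\not\subseteq K_{b-1}$. By (K3), the entry time $b'$ of $\Diamond\psi$ satisfies $\psi\subseteq K_{b'-1}$, so $b'>b$. The induction hypothesis for $\psi$ and the times $b$ and $b'-1$ now contradicts (2).

By (K2), the statement applies to $\varphi$ with $s=0$ and $t=L$. Thus, $w\ge e=d-5$. ∎

## C Proofs for Section 5

**Proof of Lemma 7.** We give a winning strategy for Duplicator in the $q$-round Ehrenfeucht–Fraïssé game. We use the fact that she wins the $k$-round game on any two finite linear orders with at least $2^k$ elements (Libkin 2004, Chapter 3).

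Duplicator maintains a partial bijection between hubs, and a partial bijection between wires that respects their endpoints. Initially, these are given by $\theta$ on the support of $\bar a$ and on the wires whose interiors meet $\bar a$. On these wires, she copies positions exactly.

If Spoiler picks an unmatched hub, she matches it with any unmatched hub. If he picks an inner constant of an unmatched wire, she first matches its endpoints where necessary. She then matches the wire with an unmatched wire between the corresponding hubs. At most $4q$ hubs and $2q$ wires are ever matched on either side, so these choices exist.

The interiors of newly matched wires are linear orders with at least $2^{q+1}$ elements. On them, she follows a winning strategy for $q+1$ rounds. The spare round ensures that first elements, last elements, and the successor relation are respected. The selected constants thus form a partial isomorphism. ∎

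We next state the form of Monien's argument that we need.

**Lemma C.1.** *Let each element $t$ of a finite set $V$ have a real weight and a set $G(t)$ of size at most $r$. For each $m$, there is $V^*\subseteq V$ of size at most $(r+1)^m$ with the following property. If $t\in V$, $|I|\le m$, and $G(t)\cap I=\emptyset$, then some $t^*\in V^*$ satisfies $G(t^*)\cap I=\emptyset$ and weighs at least as much as $t$.*

**Proof.** We build a tree whose nodes are labelled by sets, starting with $\emptyset$. At a node labelled $J$, we add to $V^*$ a heaviest element $t_J$ with $G(t_J)\cap J=\emptyset$, if one exists. If it exists and $|J|<m$, we create a child $J\cup\{g\}$ for each $g\in G(t_J)$. The tree has at most $1+r+\dots+r^m\le(r+1)^m$ nodes.

Given $t$ and $I$, we descend from the root while keeping $J\subseteq I$. Then $t_J$ exists and weighs at least as much as $t$. If $G(t_J)$ avoids $I$, we stop. Otherwise, it contains some $g\in I\setminus J$, and we move to $J\cup\{g\}$. This happens at most $m$ times. ∎

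**Proof of Theorem 8.** Let $m=2q$, $B=m+1$, and $F=3B$. Every tuple of at most $q$ constants has a support of size at most $m$. We call the colours $1,\dots,B$ *branching*, and we identify the other $2B$ colours with the *tags* in $\{1,\dots,B\}\times\{0,1\}$.

**The rule.** Fix $e\ge1$. Let $V$ be the set of words over $\{1,\dots,B\}$ of length at most $2e$. Words of length $2e$ are *leaves*, and $\varepsilon$ is the empty word.

The first component of $\mathrm{tag}(u)$ is the letter of $u$ at position $|u|-e$ if $|u|>e$, and $1$ otherwise. The second component records whether $u$ is a leaf. Template $T^+$ has constants $V$, the edges $E^c(u,uc)$ for branching $c$, and the loops $E^{\mathrm{tag}(u)}(u,u)$. Each word $u$ satisfies
$$\varphi_u=\Diamond_{\mathrm{tag}(u)}\top\wedge\bigwedge_{c=1}^B\Diamond_c\varphi_{uc},$$
where the big conjunction is omitted for leaves. We call the items $\Diamond_c\varphi_{uc}$ the *goals of $u$*.

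We have $\varphi_u=\varphi_v$ exactly when $|u|=|v|$ and $\mathrm{tag}(uz)=\mathrm{tag}(vz)$ for all $z$ with $uz\in V$. For words of equal length, this means that they agree at all their positions $i$ with $|u|-e\le i\le e$. This yields two properties.

- **(P1)** If $|u|\le e$ and $\varphi_u=\varphi_v$, then $u=v$.
- **(P2)** If $\varphi_u\ne\varphi_v$ and $\mathrm{tag}(u)=\mathrm{tag}(v)$, then neither word is a leaf, and $\varphi_{uc}\ne\varphi_{vc}$ for every branching $c$.

Property (P1) is immediate, and so is (P2) when the lengths differ. For equal lengths, the words differ at a position $i$ in the above range, and equality of tags gives $i>|u|-e$. Hence $|u|<2e$, and position $i$ is also in the range for $uc$.

Our rule is $\varphi_\varepsilon^W\to A(x)$, and its depth is at most $(2e+1)(n+F)$. Let $T^-=\mathrm{Dual}(\Sigma,V)$, where $\Sigma$ consists of $\top$ and all $\varphi_u$. Both templates have at least $B^2\ge4q$ constants.

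Fix a monotonic GNN of width $w$ realising the rule. Let $\mathcal G^+$ and $\mathcal G^-$ be the encodings of $W(T^+)$ and $W(T^-)$, with features $\mathbf h^+_\ell$ and $\mathbf h^-_\ell$. It suffices to show that $w\ge e/\kappa$ for some $\kappa$ depending only on the scheme. Indeed, given $d$, we can take the largest $e$ with $(2e+1)(n+F)\le d$.

**Assignments.** An *assignment* on $X\subseteq V$ maps each $u\in X$ to a value $\lambda(u)$, which is $*$ or an item of a formula in $\Sigma$, such that

- $\lambda(u)\ne\Diamond_{\mathrm{tag}(u)}\top$, and
- if $\lambda(u)=\Diamond_c\psi$ for a branching $c$ and $uc\in X$, then $\lambda(uc)\in\psi$.

These conditions say precisely that the injective map $u\mapsto(\lambda(u),u)$ is a partial homomorphism from $T^+$ to $T^-$. We write $\lambda[t]$ for the image under this map of a term or tuple $t$ supported in $X$.

A *demand* of $\lambda$ is a value $\lambda(u)$ that is a goal of $u$ itself. Given a set $K$ of goals, $\varphi_v$ is *open in $K$* if $v$ is not a leaf and at most one goal of $v$ is in $K$. This depends only on the formula $\varphi_v$.

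**Claim 1.** *Let $\lambda$ be an assignment on $X$ such that, for each demand $\Diamond_c\psi$, we have $\Diamond_c\psi\notin K$ and $\psi$ is open in $K$. If $X\subseteq Y\subseteq V$ and $|Y|\le m$, then $\lambda$ extends to an assignment $\mu$ on $Y$ with no demand in $K$.*

Consider $y\in Y\setminus X$. We let $\mu(y)=*$ unless $y=uc$ with $u\in X$ and $\lambda(u)=\Diamond_c\varphi_v$ for some $v$. In the latter situation, $u$ and $c$ are unique, and we must choose $\mu(y)\in\varphi_v$. Note that at most $m-1$ children of $y$ belong to $Y$.

*Case 1: $\mathrm{tag}(v)\ne\mathrm{tag}(y)$.* Let $\mu(y)=\Diamond_{\mathrm{tag}(v)}\top$.

*Case 2: the tags agree and $\varphi_v\ne\varphi_y$.* By (P2), neither word is a leaf. Choose a branching $c'$ with $yc'\notin Y$, and let $\mu(y)=\Diamond_{c'}\varphi_{vc'}$. By (P2), this is not a goal of $y$.

*Case 3: $\varphi_v=\varphi_y$.* Then $\lambda(u)$ is a demand, so $\varphi_y$ is open and at least $m$ goals of $y$ are outside $K$. Let $\mu(y)$ be such a goal $\Diamond_{c'}\varphi_{yc'}$ with $yc'\notin Y$.

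No new value constrains another word of $Y$, so $\mu$ is an assignment. New demands arise only in Case 3, and they are outside $K$. This proves Claim 1.

**Representatives.** List the support of each vertex $t$ of $\mathcal G^+$ as $u_1,\dots,u_k$, in order of first occurrence. Vertices $t$ and $t'$ are *similar* if $u_i\mapsto u_i'$ is an isomorphism between the substructures of $T^+$ induced by their supports, and this map turns $t$ into $t'$.

A similarity class is determined by a function symbol, a structure on at most $m$ indices, and the arguments of the term with hubs replaced by indices. The number of classes thus has a bound independent of $e$.

Let $G(t)=\{(i,\gamma)\mid\gamma\text{ is a goal of }u_i\}$, so $|G(t)|\le mB$. For each layer $\ell\ge1$, each channel, and each similarity class, apply Lemma C.1 to the class, using the values of the channel as weights. Let $Z_\ell$ be the union of the supports of all representatives chosen for layer $\ell$. Then $|Z_\ell|\le\kappa w$, where $\kappa$ depends only on the scheme.

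Define $K_0=\emptyset$. For $\ell\ge1$, let $K_\ell$ consist of the goals $\Diamond_c\psi$ of words in $Z_\ell$ such that $\Diamond_c\psi\in K_{\ell-1}$ or $\psi$ is not open in $K_{\ell-1}$.

**Claim 2.** *Let $t$ be a vertex of $\mathcal G^+$, and let $\lambda$ be an assignment on its support with no demand in $K_\ell$. Then $\lambda[t]$ is a vertex of $\mathcal G^-$, and $\mathbf h^+_\ell(t)\le\mathbf h^-_\ell(\lambda[t])$.*

By Lemma 7, $\lambda[t]$ is a vertex with the same input bits as $t$, which settles $\ell=0$. For the induction step, fix a channel $j$ of layer $\ell\geq 1$, and let
$$I=\{(i,\lambda(u_i))\mid\lambda(u_i)\text{ is not a goal of }u_i\}.$$
Since $G(t)\cap I=\emptyset$, there is a representative $t^*$ similar to $t$ with $G(t^*)\cap I=\emptyset$ and $\mathbf h^+_\ell(t)_j\le\mathbf h^+_\ell(t^*)_j$. Let $u_1^*,\dots,u_k^*$ be its support, and put $\lambda^*(u_i^*)=\lambda(u_i)$. By similarity, $\lambda^*$ is an assignment.

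Take a permutation of $V$ sending each $u_i$ to $u_i^*$. It induces an automorphism of $T^-$, hence of $W(T^-)$ and of $\mathcal G^-$, and this automorphism sends $\lambda[t]$ to $\lambda^*[t^*]$. These two vertices therefore have the same features.

By the choice of $I$, each demand $\Diamond_c\psi$ of $\lambda^*$ is a demand of $\lambda$, so it is outside $K_\ell$. It is also a goal of a word in $Z_\ell$. By the definition of $K_\ell$, it is outside $K_{\ell-1}$, and $\psi$ is open in $K_{\ell-1}$. In particular, the induction hypothesis gives $\mathbf h^+_{\ell-1}(t^*)\le\mathbf h^-_{\ell-1}(\lambda^*[t^*])$.

Now let $t'$ be a successor of $t^*$ in $\mathcal G^+$, of any colour. The supports of $t^*$ and $t'$ together have at most $m$ elements. Claim 1 extends $\lambda^*$ to an assignment $\mu$ on their union with no demand in $K_{\ell-1}$. By Lemma 7, $\mu[t']$ is a successor of $\lambda^*[t^*]$ of the same colour. The induction hypothesis, applied to the restriction of $\mu$ to the support of $t'$, gives $\mathbf h^+_{\ell-1}(t')\le\mathbf h^-_{\ell-1}(\mu[t'])$.

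Although $\mu$ depends on $t'$, the map $t'\mapsto\mu[t']$ is injective, since erasing the first component of each hub recovers $t'$. Lemma 1 thus applies, and
$$\mathbf h^+_\ell(t)_j\le\mathbf h^+_\ell(t^*)_j\le\mathbf h^-_\ell(\lambda^*[t^*])_j=\mathbf h^-_\ell(\lambda[t])_j.$$
This proves Claim 2.

**Claim 3.** *At least two goals of $\varepsilon$ belong to $K_L$.*

The decoder derives $A(\varepsilon)$ on $W(T^+)$ using some tuple $\bar a$. Its support $Y$ contains $\varepsilon$ and has size at most $m$. If the claim fails, there is a goal $\gamma=\Diamond_c\varphi_c$ outside $K_L$ such that the word $c$ is not in $Y$.

Let $\lambda$ map $\varepsilon$ to $\gamma$ and the rest of $Y$ to $*$. This is an assignment with no demand in $K_L$. By Lemma 7, the decoder's first-order condition holds at $\lambda[\bar a]$. By Claim 2, the required output bits are $1$. The decoder therefore derives $A((\gamma,\varepsilon))$ on $W(T^-)$. However, $(\gamma,\varepsilon)$ fails the item $\gamma$ of $\varphi_\varepsilon$ in $T^-$, so the rule does not derive this fact. This proves Claim 3.

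**Pebbling.** For $|u|<e$, call the edge $(u,uc)$ *marked* at time $\ell$ if $\Diamond_c\varphi_{uc}\in K_\ell$. Call $u$ *ready* if at least two edges leaving it are marked.

By (P1), if $(u,v)$ is marked at time $\ell$, then $u\in Z_\ell$. If it was not marked at time $\ell-1$ and $|v|<e$, then $v$ was ready at time $\ell-1$. We prove the following by induction on $p\geq 1$.

> If a word $u$ of length $e-p$ is ready at time $\ell$, then there is $s\le\ell$ such that $Z_s$ contains at least $p$ words with prefix $u$, and each of $Z_s,\dots,Z_\ell$ contains at least one.

For $p=1$, take $s=\ell$. For $p>1$, let $(u,v_1)$ and $(u,v_2)$ be distinct edges marked at time $\ell$. Let $\ell_i\geq 1$ be the least time such that $(u,v_i)$ is marked throughout $[\ell_i,\ell]$. Then $v_i$ is ready at time $\ell_i-1$, and the induction hypothesis provides $s_i\le\ell_i-1$. We may assume that $s_1\le s_2$.

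Each of $Z_{s_1},\dots,Z_\ell$ contains $u$ or a word with prefix $v_1$. In addition, $Z_{s_2}$ contains $p-1$ words with prefix $v_2$. Hence, $s=s_2$ has the required properties.

By Claim 3, $\varepsilon$ is ready at time $L$. Thus, $e\le|Z_s|\le\kappa w$ for some $s$. ∎

**Proof of Theorem 9.** A *monotone real circuit* has gates that compute arbitrary nondecreasing real functions of at most two arguments. Pudlák (1997) and Haken and Cook (1999) proved the following. There is $\alpha>0$ such that, for all sufficiently large $s$, some monotone Boolean function of $s$ variables requires monotone real circuits with at least $2^{s^\alpha}$ gates.

Take such a function $f$ for $s=2^e$ with $e$ large, and identify its variables with the leaves of the complete binary tree of depth $e$. Let $F=3$. For a set $X$ of leaves, template $T_X$ is this tree with left edges of colour $1$, right edges of colour $2$, and a loop of colour $3$ at each leaf in $X$.

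Let $\varphi_X$ describe the tree, with $\Diamond_3\top$ at the leaves in $X$ and $\top$ at the other leaves. The root of $T_{X'}$ satisfies $\varphi_X$ if and only if $X\subseteq X'$. Our program contains $\varphi_X^W\to A(x)$ for each $X$ with $f(X)=1$. It has depth $O(e)$, and it derives $A$ at the root of $W(T_X)$ if and only if $f(X)=1$.

Consider a monotonic GNN of width $w$ with $L$ layers realising this program. Let $T$ be the template with all loops, and let $\mathcal G$ be the encoding of $W(T)$, which has $2^{O(e)}$ vertices. Call a term or tuple *present* if all its constants occur in $W(T_X)$. Presence is a conjunction of at most $q$ variables of $f$.

Apply Lemma 7 to the identity map from $T_X$ to $T$. It shows that the encoding of $W(T_X)$ is the subgraph of $\mathcal G$ induced by the present vertices, with the same input bits. It also shows that the decoder's first-order conditions on present tuples do not depend on $X$.

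We build a circuit that computes, layer by layer, each feature of each vertex of $\mathcal G$ if the vertex is present, and $0$ otherwise. Extra zeros do not affect aggregation, since features are nonnegative. We implement aggregation by sorting with min and max gates and then adding. The affine maps, the activation, and the threshold are nondecreasing. Absent vertices are set to zero by applying the nondecreasing gate $\max(x,0)\cdot\max(y,0)$ to the feature and the presence bit.

Finally, the decoder's answer at the root is a disjunction of $2^{O(e)}$ conjunctions of presence bits and output bits. The circuit computes $f$ with at most $Lw^2\,2^{O(e)}$ gates, so
$$(Lw)^2\ge Lw^2\ge2^{2^{\alpha e}-O(e)}.$$
Taking $e$ to be a sufficiently small constant fraction of $d$ proves the theorem. ∎
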